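# Minimax Regret of Online Learning to Rank with Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning to rank with features, a learner shows $K$ of $L$ items in each of $T$ rounds. The probability of a click is the product of an unknown examination probability and an attractiveness that is linear in $d$ features. The known regret bounds are $O(K\sqrt{dT\log(LT)})$ and $\Omega(\sqrt{KdT})$, which leave the dependence on $K$ open. We determine the minimax regret up to logarithmic factors in $d,K,T$, for $d\ge3$, $L\ge Kd$ and $T\ge\max\{K,d^3\}$. With $\kappa=\min\{d,\ln L\}$, it is $\sqrt{K(K+d)\kappa T}$. It therefore grows as $\sqrt K$ up to $K=d$, and beyond that point it is linear in $K$. When clicks are generated from top to bottom, as in the position-based and cascade models, it is $\sqrt{Kd\kappa T}$ for every $K$. A polynomial-time algorithm attains both rates without knowing the examination probabilities.

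## 1 Introduction

Online learning to rank studies how to order items for a stream of users from their clicks alone (Radlinski et al., 2008; Kveton et al., 2015; Lagrée et al., 2016). A click reflects both the attractiveness of an item and the chance that its position was examined. Zoghi et al. (2017) and Lattimore et al. (2018) showed that the best order can be learned without knowing the examination mechanism.

For large catalogues, Li et al. (2019) let the attractiveness be linear in $d$ known features. Their algorithm, RecurRank, has regret $O(K\sqrt{dT\log(LT)})$. To our knowledge, this is still the best bound in their model. The lower bound of Lattimore et al. (2018), applied to orthonormal features, is $\Omega(\sqrt{KdT})$.

Sharper results are available in narrower settings. Vial et al. (2022) assume that users follow the cascade model. Takemura et al. (2021) obtain $\tilde O(d\sqrt{KT}+dK)$ for linear semi-bandits, which have no examination effect and have conditionally sub-Gaussian noise. Komiyama et al. (2017) and Gauthier et al. (2022) allow unknown examination, but give instance-dependent bounds without features.

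We close the gap in the model of Li et al. (2019). Up to logarithmic factors, the rates are as follows.

| Dependence among clicks | RecurRank | Minimax regret |
|---|---|---|
| Arbitrary, $K\le d$ | $K\sqrt{dT\ln L}$ | $\sqrt{Kd\kappa T}$ |
| Arbitrary, $K\ge d$ | $K\sqrt{dT\ln L}$ | $K\sqrt{\kappa T}$ |
| Sequential | $K\sqrt{dT\ln L}$ | $\sqrt{Kd\kappa T}$ |

We first reduce ranking to the simultaneous selection of good prefixes. We next derive two lower bounds, one of which shows that dependent clicks force regret linear in $K$. We then develop an algorithm, SweepRank, that rebuilds the ranking from the top in batches of adaptive size. Finally, we prove that it matches both lower bounds.

The algorithm takes optimal design from RecurRank and certified pairwise comparisons from TopRank (Lattimore et al., 2018). Its new components are a comparison that uses many positions at once under arbitrarily dependent clicks, and a batch rule under which selection errors do not accumulate.

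## 2 Notation and Background

Let $\mathcal X\subset\mathbb R^d$ be a set of $L\ge\max\{K,2\}$ items. A *list* is a sequence of at most $K$ distinct items, and a *ranking* is a list of length $K$. For a list $A$, its $k$-th item is $A(k)$, and the set of its first $k$ items is $A[k]$. The pseudoinverse of $\Sigma$ is $\Sigma^+$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2dKT)$, but not of $\log L$. We write
$$h:=\lceil\log_2K\rceil+2,\qquad \kappa:=\min\{d,\ln L\}.$$

**Click models.** In round $t$, the learner shows a ranking $A_t$ and observes clicks $C_t\in\{0,1\}^K$, whose law given the past depends only on $A_t$. Item $x$ has attractiveness $\alpha(x)=\langle x,\theta\rangle\in[0,1]$, with $\theta$ unknown. Fix an order of the items by decreasing $\alpha$, and let $A^\star$ list the first $K$.

**Assumption 1 (Factored clicks).** There is an unknown function $\chi$ with values in $[0,1]$ such that $\mathbb P(C_k=1\mid A)=\chi(A,k)\,\alpha(A(k))$, and:

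- (a) $\chi(A,k)$ depends only on $A(1),\dots,A(k-1)$;
- (b) $\chi^\star_k:=\chi(A^\star,k)$ is nonincreasing in $k$;
- (c) $\chi(A,k)\ge\chi_k^\star$ for all $A$ and $k$.

The assumptions of Li et al. (2019) imply Assumption 1. As in their work, the clicks within a round may be arbitrarily dependent. We also study the following special case.

**Assumption 2 (Sequential clicks).** We have $\mathbb P(C_k=1\mid A,C_1,\dots,C_{k-1})=\xi_k\,\alpha(A(k))$. Here $\xi_k\in[0,1]$ is a function of the items and clicks above position $k$, and $\mathbb E[\xi_k\mid A]=\chi(A,k)$.

In the position-based model, $\xi_k$ is a constant. In the cascade model, it indicates that no earlier item was clicked.

**Designs and spanners.** Every finite $U\subset\mathbb R^d$ carries a distribution $g_U$ whose second-moment matrix $\Sigma$ has range $\operatorname{span}U$ and satisfies $x^\top\Sigma^+x\le2d$ on $U$ (Kiefer and Wolfowitz, 1960). The set $U$ also contains at most $d$ vectors, called a *spanner*, that express every member with coefficients in $[-2,2]$. Both are computable in polynomial time (Khachiyan, 1996; Awerbuch and Kleinberg, 2008).

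**Two inequalities.** Consider a martingale started at zero, with increments at most $b$ and total conditional variance at most $v$. It exceeds $\sqrt{2v\lambda}+2b\lambda/3$ with probability at most $\exp(-\lambda)$ (Freedman, 1975). For symmetric matrices, the Golden–Thompson inequality states that $\operatorname{tr}\exp(M+M')\le\operatorname{tr}(\exp M\exp M')$.

## 3 Research Objective

Following Li et al. (2019), we measure performance against $A^\star$.

**Definition 1 (Minimax regret).** The regret is
$$\mathrm{Reg}_T:=T\sum_{k=1}^K\chi_k^\star\alpha(A^\star(k))-\mathbb E\sum_{t=1}^T\sum_{k=1}^KC_{tk}.$$
Let $\mathfrak R$ be the smallest worst-case regret of a learner over all instances with at most $L$ items that satisfy Assumption 1. Let $\mathfrak R_{\rm seq}$ be the same quantity under Assumptions 1 and 2.

Our objective is to determine $\mathfrak R$ and $\mathfrak R_{\rm seq}$.

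## 4 Bridging Ranking and Subset Selection

This section bounds the regret of a ranking by the quality of its prefixes. Proofs of all statements are in Appendix A.

For $R\subseteq\mathcal X$, let $\mathrm{Top}_r(R)$ be its $r$ best items, or all of $R$ if $r>|R|$. Write $\alpha(S):=\sum_{x\in S}\alpha(x)$.

**Definition 2 (Deficit and loss).** The *deficit* of $S\subseteq R$ and the *loss* of a list $A$ are
$$\operatorname{def}_R(S):=\alpha(\mathrm{Top}_{|S|}(R))-\alpha(S),\qquad \ell(A):=\max_{k\le|A|}\chi_k^\star\operatorname{def}_{\mathcal X}(A[k]).$$
The empty list has loss zero.

**Proposition 1 (Regret from loss).** Every ranking $A$ satisfies
$$\sum_{k=1}^K\chi_k^\star\big(\alpha(A^\star(k))-\alpha(A(k))\big)\le\ell(A)\ln(KT)+1/T.$$

By Assumption 1(c), the left side bounds the regret of showing $A$. The loss is a maximum over prefixes, so we can allow the same error at every prefix without paying a factor of $K$.

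For a list $F$ and a ranking $A$, let $F\oplus A$ extend $F$ to length $K$ using the unused items of $A$ in order.

**Proposition 2 (Combining selections).** Let $F,F'\subseteq R$ and $Y\subseteq R\setminus F$.

- (a) $\operatorname{def}_R(F\cup F')\le\operatorname{def}_R(F)+\operatorname{def}_R(F')$.
- (b) $\operatorname{def}_R(F\cup Y)\le\operatorname{def}_R(F)+\operatorname{def}_{R\setminus F}(Y)$.
- (c) For a list $F$ and a ranking $A$, $\ell(F\oplus A)\le\ell(F)+\ell(A)$.

## 5 Regret Lower Bound

Both lower bounds hold when every position is examined. They therefore also apply under the assumptions of Li et al. (2019).

**Theorem 1 (Lower bounds).** Let $d\ge3$, $L\ge Kd$ and $T\ge d^3$, and put
$$s:=\min\big\{\lfloor(d-1)/2\rfloor,\ \lfloor\ln(L/K)/\ln d\rfloor\big\}.$$
For every learner, there are instances with at most $L$ items and $\chi\equiv1$ such that:

- (a) the clicks are independent and $\mathrm{Reg}_T\ge\sqrt{KdsT}/56$;
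- (b) the clicks may be dependent and $\mathrm{Reg}_T\ge K\sqrt{sT}/12$.

In (b), each user cares about one random attribute and clicks on every item that has it. A longer list then increases the regret, but a round still reveals at most that one preference.

**Technical difficulties in matching the bounds.** RecurRank learns only from the first position of each block of its partition. To reach Theorem 1, we learn from many positions at once. Their examination probabilities are unknown and depend on the items above them. Moreover, averaging $m$ dependent observations need not reduce the variance for a given item.

Exploring at $m$ positions is also affordable only when about $m$ items are nearly tied. The number of exploring positions must therefore adapt to the instance.

## 6 A Sweeping Algorithm for Ranking with Features

SweepRank holds a ranking $A^{\rm old}$ and builds its replacement $F$ from the top. Two components address the difficulties above.

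**(i) Variance control.** We bound the variance on average over the sampling distribution, for any dependence among clicks. Exponential weights turn this into a bound for every item. Choosing a distribution to control all variances at once also appears in Dudík et al. (2011).

**(ii) Rank certificates.** A batch of $Q$ items is appended only if it lies among the best $8Q$ remaining items or fills at least half of the free positions. As a result, only $O(\log K)$ batches can harm any one prefix.

### 6.1 Pairwise Estimates

The algorithm is told $T$ and runs in one of two modes. The sequential mode requires Assumption 2.

| Mode | $V(m)$ | $W$ | $\Gamma$ |
|---|---|---|---|
| General | $h^3(1+d/m)$ | $d$ | $K+d$ |
| Sequential | $d/m$ | $1$ | $d$ |

The routine $\mathrm{Compare}(P,m,w)$ takes a pool $P\subseteq\mathcal X\setminus F$, a power of two $m\le\min\{|P|,K-|F|\}$, and an accuracy $w\in(0,1]$. Let $\lambda:=\ln(2L^2KT^2)$, and let $c_0$ be a large absolute constant. The routine lasts
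$$n:=\big\lceil c_0\lambda\big(V(m)/w^2+W/w\big)\big\rceil$$
rounds. Its round $t$ uses a distribution $p_t$ on $P$, with $p_1$ uniform.

**Sampling.** For $i=1,\dots,m$, let $U_i:=P\setminus\{X_1,\dots,X_{i-1}\}$ and draw $X_i$ from
$$q_i:=\tfrac12g_{U_i}+\tfrac12p_t(\cdot\mid U_i).$$
Show $(F,X_1,\dots,X_m)\oplus A^{\rm old}$. Within this routine, $C_i$ denotes the click on $X_i$.

**Estimation.** We apply the usual linear-bandit estimator (Dani et al., 2007; Bubeck et al., 2012) to the items still available. Put
$$\Sigma_i:=\sum_{x\in U_i}q_i(x)xx^\top,\qquad \phi_i(z):=\mathbf 1\{z\in U_i\}\,z^\top\Sigma_i^+X_i.$$
The design component gives $z^\top\Sigma_i^+z\le4d$ on $U_i$, so $|\phi_i(z)|\le4d$. Define
$$Z_t(x,y):=\frac1m\sum_{i=1}^m\mathbf 1\{x,y\in U_i\}\big(\phi_i(x)-\phi_i(y)\big)C_i,$$
$$G_t(z):=\frac1m\max_{k\le m}\Big|\sum_{i\le k}\phi_i(z)C_i\Big|.$$

**Reweighting.** Set $p_{t+1}(z)\propto p_t(z)\exp\big(G_t(z)^2/(16d^2)\big)$.

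**Output.** Say that $x$ *beats* $y$ if $\frac1n\sum_tZ_t(x,y)>w/16$. If this relation has a cycle, return the empty relation instead.

### 6.2 Batch Selection Rule

Let the tolerance $D$ be an integer power of two, possibly less than one. For each level $j\ge0$, put
$$w_j:=2^{-j},\qquad m_j:=\max\{1,D/w_j\},\qquad e_j:=4(m_j-1).$$

**Algorithm 1: $\mathrm{Select}(F,D)$**

Set $P\leftarrow\mathcal X\setminus F$ and $Q\leftarrow K-|F|$, and let $B$ be any $Q$ items of $P$. For $j=0,1,\dots$:

1. If $Q\le8e_j$, return $B$.
2. Run $\mathrm{Compare}(P,m_j,w_j)$. Let $u(x)$ count the items of $P$ that $x$ does not beat, including $x$ itself.
3. Call an integer $b\in[2e_j+1,\lceil Q/4\rceil]$ *certified* if at least $b$ items have $u(x)\le\min\{4b,Q\}$.
4. If some $b$ is certified, take the smallest, let $B$ be $b$ such items, and set $Q\leftarrow b$. Otherwise, delete any $2e_j$ items from $B$ and set $Q\leftarrow Q-2e_j$.
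5. While an item of $P\setminus B$ beats an item of $B$, exchange the two.
6. Remove from $P$ every item that is beaten by at least $Q$ items.

Step 5 terminates because the relation is acyclic. Afterwards, each item of $B$ is beaten by fewer than $Q$ items, so step 6 preserves $B\subseteq P$. The call in step 2 is valid because $m_j\le8e_j+1\le Q\le\min\{|P|,K-|F|\}$.

### 6.3 Sweeping Rule

**Algorithm 2: SweepRank**

1. Express the items in a spanner, and partition the coefficient space into cells of side $1/(dT)$. In each cell with more than $K$ items, discard all but $K$. From now on, $\mathcal X$ and $L$ refer to the retained items.
2. Let $A^{\rm old}$ be any ranking, and set $D^\star:=\sqrt{K\Gamma\lambda/T}$.
3. For each power of two $D\in[D^\star,K]$, in decreasing order, perform a *sweep*. Start with $F$ empty, and append the output of $\mathrm{Select}(F,D)$ in any order until $|F|=K$. Then set $A^{\rm old}\leftarrow F$.
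4. Show $A^{\rm old}$ in all remaining rounds.

The algorithm halts after round $T$. Each round takes polynomially many arithmetic operations in $L$, $d$ and $K$.

## 7 Theoretical Guarantees

We first analyze Compare, then Select, and then a complete sweep. Assumption 1 holds throughout, and Assumption 2 holds whenever the sequential mode is used.

**Lemma 1 (Average variance).** In every round of Compare, for any dependence among clicks,
$$\mathbb E\Big[\sum_{z\in P}p_t(z)G_t(z)^2\ \Big|\ \text{past}\Big]\le8h^3(1+d/m).$$

We call a run of Compare *good* if it has the following two properties.

- **Soundness.** If $x$ beats $y$, then $\alpha(x)>\alpha(y)$.
- **Power.** There is a set $E$ of at most $4(m-1)$ items such that, for $x,y\in P\setminus E$, $x$ beats $y$ whenever $\chi^\star_{|F|+m}(\alpha(x)-\alpha(y))>w$.

**Lemma 2 (Reliable comparisons).** Given the past, each run of Compare is good with probability at least $1-1/(KT^2)$.

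In Lemmas 3–5, all completed runs are assumed good, and $R:=\mathcal X\setminus F$.

**Lemma 3 (Quality of the pool).** At the start of level $j$, we have $\mathrm{Top}_Q(R)\subseteq P$. Moreover, every $Y\subseteq P$ of size $r\le K-|F|$ satisfies
$$\chi^\star_{|F|+r}\operatorname{def}_R(Y)\le2hrw_j+24h^2D.$$

**Lemma 4 (Quality of the batch).** Suppose Select returns $B$, of size $Q$.

- (a) We have $Q\ge1$, and $Q\ge m_j$ for every level at which Compare ran. This part holds even if some run is not good.
- (b) Every $Y\subseteq B$ satisfies $\chi^\star_{|F|+|Y|}\operatorname{def}_R(Y)\le56h^2D$.
- (c) Either $B\subseteq\mathrm{Top}_{8Q}(R)$ or $K-|F|\le2Q$.

**Lemma 5 (Loss during a sweep).** In a sweep with tolerance $D$, we always have $\ell(F)\le448h^3D$. Every ranking shown at level $j$ has loss $O(h^3m_jw_j)$.

Summing these losses gives the upper bounds.

**Theorem 2 (Regret of SweepRank).** For all $d,K,L,T$, the general mode has
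$$\mathrm{Reg}_T=\tilde O\big(\sqrt{K(K+d)\kappa T}+Kd\kappa\big).$$
The sequential mode has
$$\mathrm{Reg}_T=\tilde O\big(\sqrt{Kd\kappa T}+K\kappa\big).$$

**Corollary 1 (Minimax rates).** If $d\ge3$, $L\ge Kd$ and $T\ge\max\{K,d^3\}$, then
$$\mathfrak R=\tilde\Theta\big(\sqrt{K(K+d)\kappa T}\big),\qquad \mathfrak R_{\rm seq}=\tilde\Theta\big(\sqrt{Kd\kappa T}\big).$$

## 8 Conclusion

We determined the minimax regret of ranking with linear features and unknown examination, up to logarithmic factors. The leading term improves on RecurRank by a factor of order $\sqrt{\min\{K,d\}}$ in general, and of order $\sqrt K$ for sequential clicks. Dependence among clicks changes the rate only when the list is longer than the feature dimension.

We have not optimized the logarithmic factors, and we do not know whether the additive term $Kd\kappa$ can be reduced at short horizons. A further question is whether one algorithm can attain both rates without being told whether Assumption 2 holds.

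## Appendix A: Proofs

### A.1 Proof of Proposition 1

Put $\chi^\star_{K+1}:=0$. Summation by parts turns the left side into
$$\sum_k(\chi_k^\star-\chi_{k+1}^\star)\operatorname{def}_{\mathcal X}(A[k]).$$
For $v\in(\chi^\star_{k+1},\chi^\star_k]$, we have $\operatorname{def}_{\mathcal X}(A[k])\le\min\{K,\ell(A)/v\}$. The sum is thus at most $\int_0^1\min\{K,\ell(A)/v\}\,dv$. Splitting the integral at $1/(KT)$ gives the claim. ∎

### A.2 Proof of Proposition 2

(a) The map $r\mapsto\alpha(\mathrm{Top}_r(R))$ is concave, and $\alpha$ is additive on sets. Therefore
$$\operatorname{def}_R(F\cup F')+\operatorname{def}_R(F\cap F')\le\operatorname{def}_R(F)+\operatorname{def}_R(F').$$
Deficits are nonnegative, which gives (a).

(b) Let $Y^\star:=\mathrm{Top}_{|Y|}(R\setminus F)$. Then
$$\operatorname{def}_R(F\cup Y)=\operatorname{def}_R(F\cup Y^\star)+\operatorname{def}_{R\setminus F}(Y).$$
Also $F\cup Y^\star=F\cup\mathrm{Top}_r(R)$ for some $r$. By (a), its deficit is at most $\operatorname{def}_R(F)$.

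(c) A prefix of $F\oplus A$ of length $k>|F|$ equals $F\cup A[k']$ for some $k'\le k$. Apply (a) and the monotonicity of $\chi^\star$. ∎

### A.3 Proof of Theorem 1

**Step 1: independent clicks.** We apply the change-of-measure argument of Auer et al. (2002) to $s$ coordinates. Let $N:=\lfloor(d-1)/s\rfloor\ge2$, so that $sN\ge d/3$. The items are the pairs $(v,c)\in\{1,\dots,N\}^s\times\{1,\dots,K\}$. Their features are the one-hot encodings of $v_1,\dots,v_s$, followed by $c$. This uses $KN^s\le L$ items and $sN+1\le d$ coordinates.

For $\sigma\in\{1,\dots,N\}^s$, let
$$\alpha_\sigma(v,c):=\tfrac12+\gamma\,|\{g:v_g=\sigma_g\}|,\qquad\gamma:=\tfrac18\sqrt{N/(KT)}.$$
This function is linear in the features and takes values in $[1/2,3/4]$.

Fix a coordinate $g$ and all other coordinates of $\sigma$. Let $n_i$ count the displayed items with $v_g=i$ over all rounds. Let $\mathbb E_0$ refer to the instance with the bonus of coordinate $g$ removed. Each display with $v_g=\sigma_g$ contributes at most $16\gamma^2/3$ to the KL divergence, and other displays contribute nothing. Pinsker's inequality gives
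$$\mathbb E_\sigma n_{\sigma_g}\le\mathbb E_0n_{\sigma_g}+KT\sqrt{\tfrac83\gamma^2\,\mathbb E_0n_{\sigma_g}}.$$
By Jensen's inequality, the average over $\sigma_g$ is at most $KT(1/N+1/\sqrt{24})\le3KT/4$. Each displayed mismatch costs $\gamma$. The regret averaged over $\sigma$ is therefore at least
$$s\gamma KT/4=s\sqrt{NKT}/32\ge\sqrt{KdsT}/56.$$

**Step 2: dependent clicks.** The items are $(v,c)\in\{\pm1\}^s\times\{1,\dots,K\}$, with features $(1,v,c)$. This uses $K2^s\le L$ items and $s+2\le d$ coordinates. Let $\sigma\in\{\pm1\}^s$ and $\gamma:=\frac14\sqrt{s/T}$.

Each user draws a uniform coordinate $g$ and a sign $\zeta$ of mean $\gamma\sigma_g$. The user clicks on exactly those displayed items with $v_g=\zeta$. Assumption 1 then holds with $\chi\equiv1$ and
$$\alpha_\sigma(v,c)=\tfrac12+\tfrac{\gamma}{2s}\langle v,\sigma\rangle.$$

Flipping one coordinate of $\sigma$ changes the law of $T$ pairs $(g,\zeta)$ by at most $3T\gamma^2/s=3/16$ in KL divergence. The total variation distance is then below $1/3$. For uniform $\sigma$, each coordinate of each displayed item thus disagrees with $\sigma$ with probability at least $1/3$. Each disagreement costs $\gamma/s$, so the average regret is at least $KT\gamma/3=K\sqrt{sT}/12$. ∎

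### A.4 Proof of Lemma 1

Condition on the past, write $p=p_t$, and regard each $\phi_i$ as a vector in $L^2(p)$. Let $\mathbb E_i$ condition also on $X_1,\dots,X_{i-1}$.

**Step 1: moments of one vector.** Since $p\le2q_i$ on $U_i$, we have $\sum_{z\in U_i}p(z)zz^\top\preceq2\Sigma_i$. Hence
$$\|\phi_i\|^2\le2X_i^\top\Sigma_i^+X_i\le8d.$$
For a unit vector $f\in L^2(p)$, let $b:=\sum_{z\in U_i}p(z)f(z)z$. Then $\mathbb E_i\langle f,\phi_i\rangle^2=b^\top\Sigma_i^+b$. By Cauchy–Schwarz,
$$b^\top\Sigma_i^+b=\sum_{z\in U_i}p(z)f(z)\,z^\top\Sigma_i^+b\le\sqrt{2b^\top\Sigma_i^+b}.$$
Therefore $\mathbb E_i[\phi_i\otimes\phi_i]\preceq2I$.

**Step 2: the operator norm.** We use the matrix exponential method of Ahlswede and Winter (2002). Subtracting the identity avoids dependence on the ambient dimension, as in Hsu et al. (2012). Put
$$\eta:=\frac1{8d},\qquad M_i:=\eta\sum_{l\le i}\phi_l\otimes\phi_l,\qquad\Psi_i:=\operatorname{tr}(\exp M_i-I).$$
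Since $\eta\|\phi_i\|^2\le1$, we have $\exp(\eta\,\phi_i\otimes\phi_i)\preceq I+2\eta\,\phi_i\otimes\phi_i$. Golden–Thompson gives
$$\Psi_i\le\Psi_{i-1}+2\eta\langle\phi_i,(\exp M_{i-1}-I)\phi_i\rangle+2.$$
By Step 1, $\mathbb E_i\Psi_i\le(1+4\eta)\Psi_{i-1}+2$. It follows that $\mathbb E\Psi_m\le2m\exp(4\eta m)$.

Let $\Lambda$ be the largest eigenvalue of $\sum_i\phi_i\otimes\phi_i$. Since $\exp(\eta\Lambda)\le1+\Psi_m$, Jensen's inequality yields
$$\mathbb E\Lambda\le4m+8d\ln(3m).$$

**Step 3: partial sums.** For every interval $J\subseteq\{1,\dots,m\}$ and every click vector,
$$\Big\|\sum_{i\in J}C_i\phi_i\Big\|^2\le\Lambda|J|.$$
We now use the Rademacher–Menshov decomposition. Every initial segment is a disjoint union of at most $1+\log_2m\le h$ dyadic intervals. Consequently,
$$m^2G_t(z)^2\le h\sum_{J\text{ dyadic}}\Big(\sum_{i\in J}C_i\phi_i(z)\Big)^2.$$
The lengths of all dyadic intervals sum to at most $hm$. Thus $\sum_zp(z)G_t(z)^2\le h^2\Lambda/m$. Take expectations and use $\ln(3m)\le h$. ∎

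### A.5 Proof of Lemma 2

Let $\mathbb E_t$ condition on everything before round $t$. Write $\omega:=\chi^\star_{|F|+m}$. For an ordered pair $(x,y)$, write
$$\Delta:=\alpha(x)-\alpha(y),\qquad Z_t:=Z_t(x,y),\qquad\bar Z:=\frac1n\sum_tZ_t.$$

**Step 1: the mean.** By Assumption 1(a), the examination probability $\chi_i$ of $X_i$ is determined by $X_1,\dots,X_{i-1}$. If $x,y\in U_i$, then $x-y$ lies in the range of $\Sigma_i$. The conditional mean of $(\phi_i(x)-\phi_i(y))C_i$ is then
$$\chi_i(x-y)^\top\Sigma_i^+\Sigma_i\theta=\chi_i\Delta.$$
Hence $\mathbb E_tZ_t=c_t\Delta$, where
$$c_t:=\mathbb E_t\Big[\frac1m\sum_i\mathbf 1\{x,y\in U_i\}\chi_i\Big]\ge0.$$

Let $\pi_t(z):=\mathbb E_t\mathbf 1\{z\notin U_m\}$, and define
$$E:=\Big\{z\in P:\frac1n\sum_t\pi_t(z)>\frac14\Big\}.$$
Since $\sum_z\pi_t(z)=m-1$, we have $|E|\le4(m-1)$. Also $\chi_i\ge\omega$, so $c_t\ge\omega(1-\pi_t(x)-\pi_t(y))$. The average $\bar c$ of the $c_t$ is therefore at least $\omega/2$ whenever $x,y\notin E$.

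**Step 2: a sufficient event.** Suppose that every pair has a number $\tilde c\ge0$ with
$$|\bar Z-\tilde c\Delta|\le w/16,\qquad\tilde c\ge\bar c/2-w/16.\tag{1}$$
Then $\bar Z>w/16$ implies $\Delta>0$. This proves soundness and rules out cycles. If $x,y\notin E$ and $\omega\Delta>w$, then $\Delta\le1$ gives $\bar Z\ge\omega\Delta/4-w/8>w/16$. This proves power.

It remains to show that (1) holds for all pairs with probability at least $1-2L^2\exp(-\lambda)=1-1/(KT^2)$. By antisymmetry, one-sided deviation bounds for all ordered pairs suffice.

**Step 3: the general mode.** We have $G_t(z)^2/(16d^2)\in[0,1]$. Define
$$H_t:=\sum_{z\in P}\exp\Big(\sum_{t'\le t}G_{t'}(z)^2/(16d^2)\Big).$$
Lemma 1 and the inequality $\exp(v)\le1+2v$ on $[0,1]$ give $\mathbb E_tH_t\le H_{t-1}\exp(V(m)/d^2)$. By Markov's inequality, except with probability $L\exp(-\lambda)$,
$$\max_z\sum_tG_t(z)^2\le16\big(nV(m)+d^2\lambda\big).$$

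The indices $i$ with $x,y\in U_i$ form an initial segment, so $|Z_t|\le G_t(x)+G_t(y)\le8d$. On the preceding event,
$$\sum_tZ_t^2\le\Xi:=64\big(nV(m)+d^2\lambda\big).$$

Set $\eta:=\frac12\sqrt{\lambda/\Xi}\le1/(16d)$. Since $\exp(v-v^2)\le1+v$ for $|v|\le1/2$, the process
$$\exp\Big(\eta\sum_{t'\le t}(Z_{t'}-c_{t'}\Delta)-\eta^2\sum_{t'\le t}Z_{t'}^2\Big)$$
is a supermartingale. Outside a further event of probability $\exp(-\lambda)$ per pair,
$$\bar Z-\bar c\Delta\le\frac{\eta\Xi+\lambda/\eta}{n}\le20\Big(\sqrt{V(m)\lambda/n}+d\lambda/n\Big).$$
For large $c_0$, this is at most $w/16$. Thus (1) holds with $\tilde c=\bar c$.

**Step 4: the sequential mode.** Under Assumption 2, the law of the clicks down to any position does not depend on the items below it. We may therefore reveal a round in this order: the clicks on $F$, then $X_1,C_1,X_2,C_2,\dots$. Let $\xi_i$ be the variable of Assumption 2 at the position of $X_i$. The terms
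$$\mathbf 1\{x,y\in U_i\}\big((\phi_i(x)-\phi_i(y))C_i-\xi_i\Delta\big)$$
form $nm$ martingale differences, each bounded by $9d$. When $x,y\in U_i$, the conditional variance is at most $(x-y)^\top\Sigma_i^+(x-y)\le16d$. Otherwise it is zero.

Put $c_t':=\frac1m\sum_i\mathbf 1\{x,y\in U_i\}\xi_i$ and $\tilde c:=\frac1n\sum_tc_t'$. By Freedman's inequality, except with probability $\exp(-\lambda)$,
$$\bar Z-\tilde c\Delta\le\sqrt{32d\lambda/(nm)}+6d\lambda/(nm)\le w/16.$$

Finally, $c_t'\in[0,1]$ and $\mathbb E_tc_t'=c_t$, so $\mathbb E_t\exp(-c_t')\le\exp(-c_t/2)$. Except with probability $\exp(-\lambda)$, Markov's inequality gives $\tilde c\ge\bar c/2-\lambda/n\ge\bar c/2-w/16$. A union bound over pairs proves (1). ∎

### A.6 Proof of Lemma 3

Let $\alpha_i$ be the attractiveness of the $i$-th best item of $R$, and put $\omega_r:=\chi^\star_{|F|+r}$.

**Step 1: the best items remain.** By soundness, each of the best $Q$ items is beaten by fewer than $Q$ items. Since $Q$ never increases, induction gives $\mathrm{Top}_Q(R)\subseteq P$.

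**Step 2: an uncertified size forces near-ties.** This step is a region-growing argument in the spirit of Awerbuch (1985). Fix a completed level $l$ with $\omega_{m_l}>0$, and let $E_l$ be its exceptional set. Write $e:=e_l$ and $\varepsilon:=w_l/\omega_{m_l}$. Let $Q$ and $Q'$ be the batch sizes before and after this level. Since $Q>8e$, the range in step 3 of Select is nonempty, and $\lceil Q/4\rceil+e\le Q$.

Suppose that $b$ in this range is not certified, and put $q:=\min\{4b,Q\}$. The best $b+e$ items lie in $P$, and at least $b$ of them lie outside $E_l$. One of these, say $x$, has $u(x)\ge q+1$. Thus $x$ fails to beat at least $q+1-e$ items outside $E_l$. By power, each has attractiveness at least $\alpha(x)-\varepsilon$. Hence
$$\alpha_{q+1-e}\ge\alpha_{b+e}-\varepsilon.\tag{2}$$
If $b<\lceil Q/4\rceil$, then $q=4b$, and (2) implies $\alpha_{2b+e}\ge\alpha_{b+e}-\varepsilon$.

Let $b^\star$ be the smallest certified size, or $\lceil Q/4\rceil$ if there is none. Start at $b=2e+1$ and double $b$ until it is at least $b^\star$. This takes at most $h-2$ doublings, so
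$$\alpha_{b^\star+e}\ge\alpha_{3e+1}-(h-2)\varepsilon.$$
If some size is certified, then $Q'=b^\star$. Otherwise, $Q'+e=Q-e$, and we apply (2) once more with $b=b^\star$ and $q=Q$. In both cases,
$$Q'+e\le Q,\qquad\alpha_{Q'+e}\ge\alpha_{3e+1}-(h-1)\varepsilon.$$

**Step 3: survivors are close to the top.** Let $z\notin E_l$ survive level $l$. At least $Q'$ of the best $Q'+e$ items lie in $P\setminus E_l$, and one of them does not beat $z$. By power, $\alpha(z)\ge\alpha_{Q'+e}-\varepsilon$. Therefore
$$\omega_{m_l}\big(\alpha_{3e_l+1}-\alpha(z)\big)\le hw_l.\tag{3}$$
Inequality (3) also holds trivially when $\omega_{m_l}=0$.

**Step 4: combining the levels.** Order $Y$ from worst to best as $y_1,\dots,y_r$. Then $\operatorname{def}_R(Y)=\sum_i(\alpha_i-\alpha(y_i))$. We claim that
$$\omega_r\big(\alpha_i-\alpha(y_i)\big)\le h\max\{2w_j,\,24D/i\}.\tag{4}$$

Let $l<j$ be the largest level with $3e_l+1\le i$. Since $|E_l|<i$, one of $y_1,\dots,y_i$ satisfies (3), and hence so does $y_i$. Also $m_l\le3e_l+1\le i\le r$. The left side of (4) is therefore at most $hw_l$.

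If $l=j-1$, then $w_l=2w_j$. Otherwise, $3e_{l+1}+1>i$, which implies $m_{l+1}=D/w_{l+1}>i/12$ and thus $w_l<24D/i$.

If no such level $l$ exists, then $j=0$ or $D=m_0>i/12$. In either case, the right side of (4) exceeds one. This proves (4).

Summing (4) over $i$ and using $\sum_{i\le r}1/i\le h$ completes the proof. ∎

### A.7 Proof of Lemma 4

(a) After a level $j$ at which Compare ran, either $Q\ge2e_j+1$ or $Q>6e_j$. In both cases $Q\ge m_j$. Apply this to the last such level, and use that $m_j$ is nondecreasing. If Compare never ran, then $Q=K-|F|\ge1$.

(b) Suppose that Select returns at level $j$. Then $1\le Q\le8e_j$, so $m_j=D/w_j$ and $Qw_j\le32D$. Lemma 3 gives the bound $64hD+24h^2D\le56h^2D$.

(c) Consider a level with a certified size $b$, and let $q:=\min\{4b,Q\}$, using the value of $Q$ at the start of that level. By Lemma 3, $\mathrm{Top}_q(R)\subseteq P$. An item outside $\mathrm{Top}_q(R)$ beats neither those $q$ items nor itself, so it has $u(x)>q$. The new batch therefore lies in $\mathrm{Top}_{4b}(R)$. Later deletions and sound exchanges preserve this inclusion.

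Let $Q^\circ$ be the size chosen at the last level with a certified size, or $K-|F|$ if there is no such level. It suffices to show that the final size satisfies $Q^\circ\le2Q$.

This is immediate unless some level ran and the last one, $j$, had no certified size. In that case $Q>6e_j$. Since $e_{l-1}\le e_l/2$ for every $l\ge1$,
$$Q^\circ-Q\le2\sum_{l\le j}e_l\le4e_j<Q.$$
This proves (c). ∎

### A.8 Proof of Lemma 5

**Step 1: a potential for one prefix.** Fix $k\le K$. For $|F|\le k$, let $\Phi(F)$ be the deficit of the best completion of $F$ to $k$ items:
$$\Phi(F):=\operatorname{def}_{\mathcal X}\big(F\cup\mathrm{Top}_{k-|F|}(\mathcal X\setminus F)\big).$$
Then $\Phi(\emptyset)=0$, and $\Phi(F)=\operatorname{def}_{\mathcal X}(F)$ when $|F|=k$.

Suppose that a batch of size $Q$ is appended when $r:=k-|F|\ge1$. Let $Y$ consist of its first $\min\{Q,r\}$ items. Proposition 2(b) gives
$$\Phi(F\cup Y)-\Phi(F)=\operatorname{def}_R\big(Y\cup\mathrm{Top}_{r-|Y|}(R\setminus Y)\big)\le\operatorname{def}_R(Y).$$
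By Lemma 4(b) and monotonicity of $\chi^\star$, the batch increases $\chi_k^\star\Phi$ by at most $56h^2D$.

**Step 2: few batches increase the potential.** If $r\ge8Q$, the second alternative of Lemma 4(c) is impossible. Then $Y\subseteq\mathrm{Top}_r(R)$, and $\Phi$ does not change.

Every other batch reduces $r$ below $7r/8$. There are at most $1+8\ln K\le8h$ such batches. Hence $\chi_k^\star\operatorname{def}_{\mathcal X}(F[k])\le448h^3D$ once $|F|\ge k$.

**Step 3: the displayed rankings.** The previous sweep had tolerance $2D$, so $\ell(A^{\rm old})\le896h^3D$. In the first sweep, the same bound follows from $\ell(A^{\rm old})\le K<2D$.

Propositions 2(b) and 2(c), together with Lemma 3, bound the loss of a ranking shown at level $j$ by
$$\ell(F)+2hm_jw_j+24h^2D+\ell(A^{\rm old}).$$
This is $O(h^3m_jw_j)$ because $D\le m_jw_j$. ∎

### A.9 Proof of Theorem 2

**Step 1: discarding items.** Spanner items have attractiveness in $[0,1]$. Two items in the same cell therefore differ in attractiveness by at most $1/T$. The items of $A^\star$ can be replaced by distinct retained items from their own cells. Thus the $k$-th best retained item is within $1/T$ of $A^\star(k)$, which adds at most $K$ to the regret.

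Propositions 1–2 and Lemmas 1–5 use only that the weights $\chi_k^\star\in[0,1]$ are nonincreasing and satisfy $\chi(A,k)\ge\chi_k^\star$. They therefore apply to the retained items with the original weights. At most $K(4dT+1)^d$ items are retained, so $\lambda=\tilde O(\kappa)$.

**Step 2: failures.** At most $T$ runs of Compare begin. By Lemma 2, all completed runs are good with probability at least $1-1/(KT)$. The complementary event contributes at most one to the regret. From now on, assume that all completed runs are good.

**Step 3: one call of Select.** Suppose that the call returns $Q$ items. If the horizon interrupts it, continue the call hypothetically to define $Q$. Lemma 4(a) gives $m_j\le Q$ and $1/w_j\le Q/D$ at every level that runs.

Also $m_jV(m_j)\le h^3\Gamma$. By Lemma 5 and the duration of Compare, the losses of the rankings shown during the call sum to
$$\tilde O\Big(\lambda\sum_j\big(\Gamma/w_j+Wm_j\big)\Big)=\tilde O\big(\lambda Q(\Gamma/D+W)\big).$$
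Here we used $D\ge D^\star\ge T^{-1/2}$, so the call has $O(\log(2KT))$ levels.

**Step 4: all sweeps.** The batch sizes within a sweep sum to at most $K$. There are $O(\log(2KT))$ sweeps, each with $D\ge D^\star$. Their total loss is therefore $\tilde O(\lambda K(\Gamma/D^\star+W))$.

After the last sweep, each round has loss $O(h^3D^\star)$. This also holds if there is no sweep, because then $K<2D^\star$. Proposition 1 and Assumption 1(c) now give
$$\mathrm{Reg}_T=\tilde O\big(\lambda K\Gamma/D^\star+\lambda KW+TD^\star\big)=\tilde O\big(\sqrt{K\Gamma\kappa T}+KW\kappa\big).$$
Substituting the values of $\Gamma$ and $W$ proves both bounds. ∎

### A.10 Proof of Corollary 1

For $T\ge\max\{K,d^3\}$, each additive term in Theorem 2 is at most the corresponding leading term.

For the lower bounds, either $s=\lfloor(d-1)/2\rfloor\ge d/4$, or $\ln L\le\ln K+(s+1)\ln d$. In both cases, $\kappa=\tilde O(s)$. Theorem 1(a) applies to both $\mathfrak R$ and $\mathfrak R_{\rm seq}$, and Theorem 1(b) applies to $\mathfrak R$. Finally,
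$$\max\{\sqrt{Kd},K\}\ge\sqrt{K(K+d)/2},$$
which completes the proof. ∎
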